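\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\IQ}{\operatorname{IQ}}
\newcommand{\mom}{\vartheta^{\mathrm{mom}}}
\newcommand{\eps}{\varepsilon}

\title{Finite convergence of correlatively sparse Lagrange multiplier expression relaxations without the archimedean condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

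\begin{document}
\maketitle

\begin{abstract}
Qu and Tang introduced correlatively sparse Lagrange multiplier expression (CS-LME) relaxations and proved their asymptotic convergence when every block is archimedean. They asked whether the convergence is finite, at least generically, and whether the archimedean condition is needed. We show that, for any problem admitting CS-LMEs and a generic linear term in the objective, the moment relaxation of their reformulation is exact whenever the minimum is attained at a KKT point. No compactness or second-order condition is used. The order of exactness has an explicit bound that is independent of the coefficients. For $s$ blocks of bounded size and degree the bound is $2^{O(s)}$, and this growth is optimal. For the sum-of-squares (SOS) relaxation we prove finite convergence, again without compactness, for two blocks with a generic linear term, and for any number of blocks when the KKT system has no solutions at infinity. Examples show that genericity cannot be dropped, and that with five blocks the duality gap can be infinite on an open set of linear terms.
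\end{abstract}

\section{Introduction}
Let $x=(x_1,\ldots,x_n)$, let $\cI_1,\ldots,\cI_s$ be sets whose union is $[n]:=\{1,\ldots,n\}$, and put $x^{(i)}:=(x_k)_{k\in\cI_i}$. We study the problem
\begin{equation}\label{eq:pop}
\left\{\begin{array}{cl}
\displaystyle\min_{x\in\R^n} & f(x):=f_1(x^{(1)})+\dots+f_s(x^{(s)})\\
\mathrm{s.t.} & g^{(i)}(x^{(i)})\ge0,\quad h^{(i)}(x^{(i)})=0,\quad i\in[s],
\end{array}\right.
\end{equation}
where the $f_i$ are real polynomials and the $g^{(i)},h^{(i)}$ are tuples of real polynomials. Its feasible set is $\cK$ and its optimal value is $f_{\min}$. The correlative sparsity pattern $(\cI_1,\ldots,\cI_s)$ is always assumed to have the running intersection property (RIP): for $i\ge2$, the set $\cI_i\cap(\cI_1\cup\dots\cup\cI_{i-1})$ lies in some $\cI_j$ with $j<i$.

The sparse form of Lasserre's Moment-SOS hierarchy \cite{Las01} is due to Waki et al.\ \cite{Waki}. It converges asymptotically if the constraints of every block are archimedean \cite{Las06}. For dense problems, finite convergence can be obtained by adding first-order optimality conditions \cite{NDS,Nie19}. Qu and Tang \cite{QT} found a way to add these conditions while keeping the sparsity, by means of \emph{correlatively sparse Lagrange multiplier expressions} (CS-LMEs). Their convergence theorem (Theorem~\ref{thm:QT} below) is asymptotic and still needs every block to be archimedean. They raised three questions \cite[Section~6]{QT}. Is the convergence finite, at least generically? Does it survive without the archimedean condition? Do sparse relaxations converge finitely when the equations have finitely many solutions, as dense ones do \cite{Lau07,Nie13}?

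The closest later work is by Nie, Qu, Tang and Zhang \cite{NQTZ}. They characterize tightness of the sparse hierarchy, and prove it under convexity assumptions, under optimality conditions for a suitable decomposition of $f$, or when each block separately has a finite variety. Another convex case is treated in \cite{ZZNT}, and rank tests for exactness are given in \cite{FF}. For unbounded sets, the homogenized hierarchies of \cite{HKWY} converge asymptotically. These results do not settle the questions above. In a CS-LME reformulation the block varieties are typically of positive dimension and unbounded, even for compact problems.

We work with the reformulation of \cite{QT} as it stands. Our results are the following.
\begin{itemize}
\item After a generic linear term is added to $f$, the CS-LME moment relaxation is exact at an explicit order, provided that the minimum is attained at a Karush--Kuhn--Tucker (KKT) point (Theorem~\ref{thm:main}). The constraints need not be archimedean or generic. The order depends only on the degrees and on the number and sizes of the blocks.
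\item The CS-LME SOS relaxation converges finitely under the same hypotheses if $s=2$ (Theorem~\ref{thm:two}). It does so for every $s$ if the KKT system has no solutions at infinity (Theorem~\ref{thm:inf}). This holds for generic leading coefficients when the constraints of different blocks involve disjoint variables (Corollary~\ref{cor:disjoint}).
\item Without genericity, finite convergence can fail for archimedean problems, and asymptotic convergence can fail for a problem with a single complex feasible point. The exponential dependence of our order on $s$ is necessary. Theorem~\ref{thm:two} is false for $s=5$, so the general result has to be stated for the moment relaxation.
\end{itemize}

Section~\ref{sc:pre} fixes notation and recalls the relaxations. Section~\ref{sc:elim} studies elimination along the clique tree and shows that it produces isotropic varieties, which is the key to the main theorem. Sections~\ref{sc:mom} and~\ref{sc:sos} treat the moment and SOS relaxations. The examples are in Section~\ref{sc:ex}, and Section~\ref{sc:dis} concludes.

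\section{Preliminaries}\label{sc:pre}
\subsection{Notation and definitions}
For a tuple of variables $u$, let $\R[u]_d$ be the space of polynomials of degree at most $d$. For tuples $h,g$ in $\R[u]$, the cone $\IQ_u(h,g)_{2d}$ consists of all sums $\sum_l r_lh_l+\sigma_0+\sum_l\sigma_lg_l$, where $r_l\in\R[u]$, the $\sigma_l$ are SOS in $\R[u]$, and each summand has degree at most $2d$. We write $n_i:=|\cI_i|$, and $\nabla_i$ is the gradient in $x^{(i)}$.

Algebraic and constructible sets are complex, and a bar denotes Zariski closure. For a constructible set this is also the Euclidean closure. A property holds for \emph{generic} $a\in\R^n$ if it holds outside the zero set of some nonzero polynomial. Every semialgebraic set of measure zero lies in such a zero set.

\subsection{CS-LME relaxations}
Let $c^{(i)}:=(g^{(i)},h^{(i)})$. We keep the standing assumption of \cite{QT} throughout.

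\begin{assumption}\label{ass}
For each $i$ and each $x^{(i)}\in\C^{n_i}$, the entries of $c^{(i)}$ that vanish at $x^{(i)}$ have linearly independent gradients there.
\end{assumption}

By \cite[Section~5]{Nie19}, this is equivalent to the existence of real polynomial matrices $L^{(i)},D^{(i)}$ in $x^{(i)}$ with
\begin{equation}\label{eq:L}
L^{(i)}\,\big[\nabla_ic^{(i)}_1\ \ \nabla_ic^{(i)}_2\ \cdots\big]+D^{(i)}\operatorname{diag}(c^{(i)})=\mathbf I .
\end{equation}
It concerns each block alone and implies no constraint qualification for \eqref{eq:pop}.

By the RIP there is a \emph{clique tree}, that is, a tree on $[s]$ in which $\{i:k\in\cI_i\}$ is connected for every $k$. Fix one, for instance the one built in \cite{QT}, and write $i\sim j$ for adjacency. Each edge carries auxiliary variables $\nu_{i,j}=(\nu_{i,j,k})_{k\in\cI_i\cap\cI_j}$, with the convention $\nu_{j,i}=-\nu_{i,j}$. Padding with zeros, put
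\[
\nu^{(i)}:=\sum_{j\sim i}\nu_{j,i},\qquad F^{(i)}:=\nabla_if_i+\nu^{(i)},\qquad p^{(i)}:=L^{(i)}F^{(i)} .
\]
The vector $p^{(i)}$ is the CS-LME of block $i$. Let $p_g^{(i)}$ be its part corresponding to $g^{(i)}$. The \emph{CS-LME reformulation} minimizes $f$ subject to $\phi^{(i)}=0$ and $\psi^{(i)}\ge0$ for all $i$, where
\[
\phi^{(i)}:=\Big(F^{(i)}-\sum_lp^{(i)}_l\nabla_ic^{(i)}_l,\ \ h^{(i)},\ \ p^{(i)}_g\circ g^{(i)}\Big),\qquad \psi^{(i)}:=\big(p_g^{(i)},\,g^{(i)}\big),
\]
and $\circ$ is the entrywise product. Its variables are $z=(x,\nu)$, and those of block $i$ are $z^{(i)}:=(x^{(i)},(\nu_{i,j})_{j\sim i})$. The two sides of an edge $i\sim j$ have in common exactly the \emph{separator} variables $z^{(i,j)}:=((x_k)_{k\in\cI_i\cap\cI_j},\nu_{i,j})$. We write $\pi_{i,j}$ for the projection onto them.

Let $\cR_d:=\sum_i\R[z^{(i)}]_{2d}$ and $\cQ_d:=\sum_i\IQ_{z^{(i)}}(\phi^{(i)},\psi^{(i)})_{2d}$. The SOS relaxation of order $d$ and its dual, the moment relaxation, are the semidefinite programs
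\begin{align}
\vartheta_d&:=\sup\{\gamma:\ f-\gamma\in\cQ_d\},\label{eq:sos}\\
\mom_d&:=\inf\{\Lambda(f):\ \Lambda:\cR_d\to\R\text{ linear},\ \Lambda(1)=1,\ \Lambda\ge0\text{ on }\cQ_d\}.\label{eq:mom}
\end{align}
The KKT points of \eqref{eq:pop} are exactly the $x$-parts of the feasible points of the reformulation \cite[Section~3.3]{QT}. So if $f_{\min}$ is attained at a KKT point, evaluation at a lift of that point is feasible in \eqref{eq:mom}, and
\begin{equation}\label{eq:weak}
\vartheta_d\le\mom_d\le f_{\min}.
\end{equation}
Block $i$ is \emph{archimedean} if $R-\|x^{(i)}\|^2\in\IQ_{x^{(i)}}(h^{(i)},g^{(i)})_{2d}$ for some $R$ and $d$.

\begin{theorem}[{\cite[Section~4.2]{QT}}]\label{thm:QT}
If $f_{\min}$ is attained at a KKT point and every block is archimedean, then $\vartheta_d\to f_{\min}$ as $d\to\infty$.
\end{theorem}

\subsection{Sums of squares and algebraic sets}
We use three classical facts.
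\begin{itemize}
\item[(F1)] If $X^\alpha$ is a monomial of degree $2d$, then $\sum_kX_k^{2d}\pm X^\alpha$ is SOS (Hurwitz; see \cite{Rez}). Nonnegative univariate polynomials and binary forms are SOS.
\item[(F2)] Let $\deg X$ be the sum of the degrees of the irreducible components of an algebraic set $X$. Then $\deg(X\cap Y)\le\deg X\deg Y$. Taking a cylinder or the closure of a linear projection does not increase the degree. The set $X$ is the zero set of polynomials of degree at most $\deg X$. A subset of $\C^m$ defined by polynomials of degree at most $\Delta$ has degree at most $\Delta^m$. See \cite{Hei,HS}.
\item[(F3)] Let $p,q_1,q_2,\ldots$ be real polynomials in $m\ge1$ variables of degree at most $\delta$, where $\delta\ge2$. If $p$ vanishes at the common complex zeros of the $q_l$, then some power of $p$ equals $\sum_lr_lq_l$ with real $r_l$ and $\deg(r_lq_l)\le(\delta+1)^{m+2}$.
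\end{itemize}
For (F3), Koll\'ar's theorem \cite{Kol} writes $1$ as a combination of the $q_l$ and $1-tp$ with summands of degree at most $B=(\delta+1)^{m+1}$. Set $t=1/p$, multiply by $p^B$ and take real parts.

Put $\Theta_d:=1+\sum_kz_k^{2d}$, the sum running over all variables.

\begin{lemma}\label{lem:dual}
Let $\cQ\subseteq\cR_d$ be a convex cone containing $p^2$ for all $p\in\R[z^{(i)}]_d$ and all $i$. Suppose there are linear functionals $\Lambda\ge0$ on $\cQ$ with $\Lambda(1)=1$, and that all of them satisfy $\Lambda(f)\ge\gamma$. Then $f-\gamma+\eps\Theta_d\in\cQ$ for all $\eps>0$. The same holds with $x$ in place of $z$.
\end{lemma}
\begin{proof}
Let $\Lambda_0$ be such a functional, and let $\Lambda$ be any functional that is nonnegative on $\cQ$. Normalizing shows that $(\Lambda+\eta\Lambda_0)(f-\gamma)\ge0$ for all $\eta>0$. Hence $\Lambda(f-\gamma)\ge0$, so $f-\gamma$ is in the closure of $\cQ$. By (F1), $\Theta_d$ is an interior point of $\cQ$.
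\end{proof}

\section{Elimination along the clique tree}\label{sc:elim}
Let $V_i$ be the complex zero set of $\phi^{(i)}$ in the space of $z^{(i)}$. For $i\sim j$ define, recursively from the leaves,
\begin{equation}\label{eq:msg}
\begin{aligned}
W_{i\to j}&:=\{z^{(i)}\in V_i:\ z^{(l,i)}\in M_{l\to i}\text{ for all }l\sim i,\ l\ne j\},\qquad M_{i\to j}:=\overline{\pi_{i,j}(W_{i\to j})},\\
W_i&:=\{z^{(i)}\in V_i:\ z^{(l,i)}\in M_{l\to i}\text{ for all }l\sim i\}.
\end{aligned}
\end{equation}
This is a geometric form of the chordal elimination of Cifuentes and Parrilo \cite{CP}. It appears only in the proofs and is never computed. Every common zero $z$ of the $\phi^{(i)}$ has $z^{(i)}\in W_i$. Because of the closures, however, $W_i$ may contain other points as well, so finiteness of the KKT variety is not enough for our purpose. We control $W_i$ through a property that is preserved by closure.

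\subsection{Isotropic sets}
Let $\omega$ be a regular differential form on a smooth variety $X$, and let $S\subseteq X$ be constructible. We say that $\omega$ \emph{vanishes on} $S$ if its pullback to every smooth locally closed subvariety contained in $S$ is zero. It suffices to check this on a dense open part of each irreducible such subvariety. The property therefore passes to finite unions, as well as to subsets. The next lemma collects facts familiar from symplectic geometry; compare \cite[Chapter~1]{CG}.

\begin{lemma}\label{lem:forms}
\begin{itemize}
\item[\rm(i)] Let $\pi:X'\to X$ be a morphism of smooth varieties and let $S'\subseteq X'$ be constructible. Then $\pi^*\omega$ vanishes on $S'$ if and only if $\omega$ vanishes on $\pi(S')$.
\item[\rm(ii)] If $\omega$ vanishes on $S$, then it vanishes on $\overline S$.
\item[\rm(iii)] If a regular function $t$ has no zero on $S$ and $dt\wedge\omega$ vanishes on $S$, then $\omega$ vanishes on $\overline S\cap\{t=0\}$.
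\item[\rm(iv)] If $\sum_{k=1}^rda_k\wedge du_k$ vanishes on $S\subseteq\C^r\times\C^r$, then $\{u:(a,u)\in S\}$ is finite for all $a$ outside a proper algebraic subset of $\C^r$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) A smooth irreducible $Z'\subseteq S'$ has a dense open part that maps into a smooth subvariety contained in $\pi(S')$. This gives the ``if'' part. Conversely, a smooth irreducible $Z\subseteq\pi(S')$ is dominated by a smooth irreducible $Z'\subseteq S'\cap\pi^{-1}(Z)$. The map $Z'\to Z$ is a submersion on a dense open set, so $\omega$ is zero on $Z$ if $\pi^*\omega$ is zero on $Z'$.

(ii) We may assume that $S$ is smooth, irreducible and locally closed. Let $\pi:Y\to\overline S$ be a resolution of singularities. Then $\pi^*\omega$ is zero on a dense open set, hence on $Y$. Apply (i).

(iii) With the same $Y$, the pullback of $dt\wedge\omega$ is zero. Near a general point of the hypersurface $\{t=0\}\subseteq Y$ we have $t=\tau^m$ for an analytic coordinate $\tau$. Thus $d\tau\wedge\pi^*\omega=0$, so $\pi^*\omega$ pulls back to zero on $\{\tau=0\}$. Apply (ii) and (i).

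(iv) The form is nondegenerate, so $\dim S\le r$. The claim follows from the theorem on the dimension of fibers.
\end{proof}

Define
\[
\cN_i:=\Big\{(x^{(i)},\xi)\in\C^{2n_i}:\ h^{(i)}=0,\ \ \xi=\sum_l\lambda_l\nabla_ic_l^{(i)}\text{ for some }\lambda\text{ with }\lambda\circ c^{(i)}=0\Big\}.
\]
By \eqref{eq:L}, the vector $\lambda$ must equal $L^{(i)}\xi$. Hence $\cN_i$ is algebraic, and
\begin{equation}\label{eq:V}
V_i=\{z^{(i)}:\ (x^{(i)},F^{(i)}(z^{(i)}))\in\cN_i\}.
\end{equation}
For $i\sim j$ let $\omega_{i,j}:=\sum_{k\in\cI_i\cap\cI_j}d\nu_{i,j,k}\wedge dx_k=-\omega_{j,i}$.

\begin{lemma}\label{lem:iso}
The form $\sum_{k\in\cI_i}d\xi_k\wedge dx_k$ vanishes on $\cN_i$, and $\omega_{i,j}$ vanishes on $M_{i\to j}$.
\end{lemma}
\begin{proof}
Substitute $\xi=\sum_l\lambda_l\nabla_ic^{(i)}_l$. Since Hessians are symmetric, the first form becomes $\sum_ld\lambda_l\wedge dc_l^{(i)}$. Its $l$th term vanishes on $\{\lambda_l=0\}\cup\{c_l^{(i)}=0\}$, so Lemma~\ref{lem:forms}(i) gives the first claim.

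Now substitute $\xi=F^{(i)}$. By \eqref{eq:V}, the form $\sum_{l\sim i}\omega_{l,i}$ vanishes on $V_i$. By induction along \eqref{eq:msg}, each $\omega_{l,i}$ with $l\ne j$ vanishes on $W_{i\to j}$. Therefore $\omega_{j,i}$ does too. Parts (i) and (ii) of Lemma~\ref{lem:forms} carry this over to $M_{i\to j}$.
\end{proof}

\subsection{Generic linear terms}
For $a\in\R^n$, let $(P_a)$ be problem \eqref{eq:pop} with the objective $f+a^\top x$. Each term $a_kx_k$ is added to some $f_i$ with $k\in\cI_i$. Moving it to an adjacent block $j$ with $k\in\cI_j$ amounts to translating $\nu_{i,j,k}$. So this choice affects neither the values \eqref{eq:sos}--\eqref{eq:mom} nor the $x$-coordinates of the points of $W_i$. In statements about $(P_a)$, all notation refers to that problem.

\begin{proposition}\label{prop:finite}
For generic $a\in\R^n$, problem $(P_a)$ has the property
\begin{equation}\label{eq:fin}
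\text{for every $i\in[s]$, the vector $x^{(i)}$ takes finitely many values on $W_i$.}
\end{equation}
\end{proposition}
\begin{proof}
Fix $i$, and let $B_i$ be the set of $a$ for which $x^{(i)}$ takes infinitely many values on $W_i$. The closures in \eqref{eq:msg} are Euclidean closures, and a constructible set is infinite exactly when it is unbounded. So $B_i$ is semialgebraic by the Tarski--Seidenberg theorem, and it suffices to show that it has measure zero.

Fix the $a_k$ with $k\notin\cI_i$, let $a':=(a_k)_{k\in\cI_i}$, and assign the corresponding terms to block $i$. Then the sets $M_{l\to i}$ do not depend on $a'$. Consider the algebraic set
\[
S:=\{(a',z^{(i)}):\ (x^{(i)},\nabla_if_i+a'+\nu^{(i)})\in\cN_i,\ \ z^{(l,i)}\in M_{l\to i}\text{ for all }l\sim i\},
\]
where $a'$ is complex and $f_i$ is unperturbed. By Lemma~\ref{lem:iso}, the form $\sum_{k\in\cI_i}da_k\wedge dx_k+\sum_{l\sim i}\omega_{l,i}$ vanishes on $S$, and so does each $\omega_{l,i}$. Hence $\sum_{k\in\cI_i}da_k\wedge dx_k$ vanishes on the projection of $S$ to $(a',x^{(i)})$. By Lemma~\ref{lem:forms}(iv), the slice of $B_i$ under consideration has measure zero. Fubini's theorem completes the proof.
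\end{proof}

\section{Finite convergence of the CS-LME moment relaxation}\label{sc:mom}
Let $\hat n$ be the largest number of variables in a block $z^{(i)}$. Let $\Delta\ge3$ bound the degrees of the $f_i$ and of the entries of $\phi^{(i)},\psi^{(i)}$, for all the problems $(P_a)$. Put
\begin{equation}\label{eq:order}
\delta:=\Delta^{s\hat n},\qquad d_*:=(\delta+1)^{\hat n+2}+1 .
\end{equation}

\subsection{Kernels of the moment matrices}
Let $\Lambda$ be a linear functional that is nonnegative on the squares of degree at most $2d$ in each block. Call a polynomial $p$ of degree at most $d$ in one block \emph{null} if $\Lambda(p^2)=0$. For a polynomial in separator variables, this means the same thing in both adjacent blocks. The next two lemmas adapt standard arguments for dense moment matrices \cite{LLR,Lau07}.

\begin{lemma}\label{lem:null}
Within one block the following hold.
\begin{itemize}
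\item[\rm(i)] A polynomial $p$ of degree at most $d$ is null if and only if $\Lambda(pq)=0$ whenever $\deg q\le d$. In particular, the null polynomials form a vector space.
\item[\rm(ii)] If $p$ is null and $\deg(pq)<d$, then $pq$ is null.
\item[\rm(iii)] If $p^m$ is null for some $m\ge1$, then $p$ is null.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is the Cauchy--Schwarz inequality. For (ii) it suffices to multiply by one variable at a time, and $\Lambda((pz_k)^2)=\Lambda(p\cdot pz_k^2)=0$. For (iii), let $m\ge2$. Part (i) gives $\Lambda(p^m)=\Lambda(p^{m+1})=0$, so $p^{\lceil m/2\rceil}$ is null. Now iterate.
\end{proof}

\begin{lemma}\label{lem:atom}
Let $\Lambda(1)=1$ and $\Lambda\ge0$ on $\sum_i\IQ_{x^{(i)}}(h^{(i)},g^{(i)})_{2d}$. Suppose that for each $k\in[n]$ some nonzero $P_k\in\R[x_k]_e$ is null, where $d\ge2n_ie+\Delta$ for all $i$. Then $\Lambda$ agrees on $\sum_i\R[x^{(i)}]_d$ with a finitely supported probability measure on $\cK$.
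\end{lemma}
\begin{proof}
Choose $P_k$ of least degree. If $P_k=qr$ and $r$ has no real root, then $r^2-\eta$ is SOS for some $\eta>0$, so $q$ is null. If $P_k=(x_k-b)^2q$ with $b$ real, then $((x_k-b)q)^2=P_kq$, so $(x_k-b)q$ is null. Hence all roots of $P_k$ are real and simple. They form a set $S_k$, which is nonempty because $\Lambda(1)=1$.

Let $G_i:=\prod_{k\in\cI_i}S_k$, and let $\ell_u$, $u\in G_i$, be the Lagrange interpolation polynomials of this grid. They have degree at most $n_ie$. Put $\mu_i(u):=\Lambda(\ell_u)$. Division by the $P_k$ writes each $p\in\R[x^{(i)}]_d$ as $\sum_up(u)\ell_u+\sum_kr_kP_k$ with $\deg r_k\le d$. Therefore
\[
\Lambda(p)=\sum_{u\in G_i}\mu_i(u)p(u)\qquad\text{for all }p\in\R[x^{(i)}]_d .
\]
Taking $p=1$, $\ell_u^2$, $\ell_u^2g^{(i)}_l$ and $\ell_uh^{(i)}_l$ shows that $\mu_i$ is a probability measure whose atoms satisfy the constraints of block $i$. Taking the interpolation polynomials of $\prod_{k\in\cI_i\cap\cI_j}S_k$ shows that $\mu_i$ and $\mu_j$ have the same marginal on their common variables when $i\sim j$.

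Finally, glue the $\mu_i$ as in \cite{Las06}. Draw $x^{(1)}$ from $\mu_1$, and move outward in the tree, drawing each $x^{(i)}$ from $\mu_i$ conditioned on the variables already drawn. The law of the resulting point is the required measure.
\end{proof}

\subsection{The main theorem}
\begin{proposition}\label{prop:crit}
Suppose that \eqref{eq:fin} holds and $d\ge d_*$. Then every feasible $\Lambda$ of \eqref{eq:mom} agrees on $\sum_i\R[x^{(i)}]_d$ with a finitely supported probability measure on $\cK$.
\end{proposition}
\begin{proof}
By (F2), $\deg V_i\le\Delta^{\hat n}$. Each $V_l$ enters at most once into the construction of any given set in \eqref{eq:msg}. So, by (F2) again, all these sets have degree at most $\delta$. They are invariant under conjugation, so each is the zero set of real polynomials of degree at most $\delta$.

We claim that every $p\in\R[z^{(i)}]_\delta$ vanishing on $W_{i\to j}$ is null. We use induction along \eqref{eq:msg}. For each $l\sim i$ with $l\ne j$, choose real equations of $M_{l\to i}$ of degree at most $\delta$. They vanish on $W_{l\to i}$, so they are null, and they involve only variables of block $i$. The entries of $\phi^{(i)}$ are also null. Together these polynomials $q_1,q_2,\ldots$ define $W_{i\to j}$. By (F3), a power of $p$ is a sum of multiples of them, each of degree less than $d$. Lemma~\ref{lem:null} shows that $p$ is null. The same argument, using all neighbors of $i$, proves the claim for $W_i$.

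Let $k\in\cI_i$. By \eqref{eq:fin}, $x_k$ is constant on each irreducible component of $W_i$, so it takes at most $\delta$ values on $W_i$. The monic polynomial $P_k(x_k)$ with these roots is real, and it is null by the claim. Since $d_*\ge2\hat n\delta+\Delta$, Lemma~\ref{lem:atom} applies.
\end{proof}

\begin{theorem}\label{thm:main}
Let \eqref{eq:pop} be any problem satisfying the RIP and Assumption~\ref{ass}, and let $d_*$ be given by \eqref{eq:order}. For generic $a\in\R^n$ and all $d\ge d_*$, the following hold for $(P_a)$.
\begin{itemize}
\item[\rm(i)] Every feasible $\Lambda$ of \eqref{eq:mom} agrees on $\sum_i\R[x^{(i)}]_d$ with a finitely supported probability measure on $\cK$.
\item[\rm(ii)] If the minimum is attained at a KKT point $x^*$, then
\[
\mom_d=f_{\min}.
\]
Moreover, \eqref{eq:mom} has optimal solutions, and each of them satisfies $\Lambda(x_k)=x_k^*$ for all $k\in[n]$.
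\end{itemize}
\end{theorem}
\begin{proof}
Part (i) combines Propositions~\ref{prop:finite} and~\ref{prop:crit}. It gives $\mom_d\ge f_{\min}$. By \eqref{eq:weak}, equality holds in (ii), and evaluation at a lift of $x^*$ is optimal. The measure of an optimal $\Lambda$ is supported on minimizers. So it remains to show that $(P_a)$ has at most one minimizer for generic $a$. The optimal value of $(P_a)$ is concave in $a$, and every minimizer is a supergradient. A concave function is differentiable at almost every point where it is finite. Hence the semialgebraic set of $a$ with two or more minimizers has measure zero.
\end{proof}

\begin{corollary}\label{cor:cert}
In the situation of Theorem~\ref{thm:main}(ii), we have $f-f_{\min}+\eps\Theta_d\in\cQ_d$ for every $\eps>0$. Suppose that the constraints $R-\|z^{(i)}\|^2\ge0$ are appended to the $\psi^{(i)}$, where $R$ is any number for which a lift of $x^*$ satisfies them. Then the SOS relaxation of order $d$ has value $f_{\min}$.
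\end{corollary}
\begin{proof}
The first claim is Lemma~\ref{lem:dual}. The enlarged cone contains $R^d-z_k^{2d}=(R-z_k^2)\sum_{l<d}R^{d-1-l}z_k^{2l}$ for every $k$. Hence it contains $R'-\Theta_d$ for some $R'$, and therefore $f-f_{\min}+\eps R'$ for every $\eps>0$.
\end{proof}

These two ways of closing a duality gap are those of \cite{LN} and \cite{JH}. Here the order is independent of both $\eps$ and $R$.

\begin{remark}
Theorem~\ref{thm:main} also says something about every objective. Let $\cK\neq\emptyset$, suppose that the active gradients are linearly independent at every point of $\cK$, and let $f$ be bounded below on $\cK$. For $\|a\|\le\eps$, the function $f+\eps\|x\|^2+a^\top x$ is coercive on $\cK$ and at least $f-\eps/4$. Its minimum is attained at a KKT point and tends to $\inf_{\cK}f$ as $\eps\to0$. Choosing $a$ generic for each $\eps$, we approximate $\inf_\cK f$ to any accuracy by moment relaxations of one fixed order, even if the infimum is not attained.
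\end{remark}

\section{Finite convergence of the CS-LME SOS relaxation}\label{sc:sos}
We now consider $\vartheta_d$ itself, with no added constraints. Example~\ref{ex:gap} shows that some hypothesis beyond those of Theorem~\ref{thm:main} is needed.

\subsection{Two blocks}
\begin{theorem}\label{thm:two}
Let $s=2$. For generic $a\in\R^n$, if the minimum of $(P_a)$ is attained at a KKT point, then $\vartheta_d=f_{\min}$ for all large $d$.
\end{theorem}
\begin{proof}
Let $J_i\subseteq\R[z^{(i)}]$ be the ideal generated by $\phi^{(i)}$, and let $A:=\R[z^{(1,2)}]$.

\emph{Step 1: for generic $a$, each $\R[z^{(i)}]/J_i$ is a finite $A$-module.} By symmetry, take $i=1$, and assign the linear terms of the shared variables to block $2$. Let $x',a'\in\C^r$ be the parts of $x,a$ indexed by $\cI_1\setminus\cI_2$. Let $S$ be the set of $(x',a',z^{(1,2)})$ with $\phi^{(1)}=0$. By Lemma~\ref{lem:iso}, the form $\sum_kda'_k\wedge dx'_k+\omega_{2,1}$ vanishes on $S$.

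Compactify the $x'$-space to $\mathbb P^r$, and let $Y$ be a resolution of the closure of an irreducible component of $S$. The points of $Y$ at which $x'$ is infinite form a hypersurface, possibly empty. Suppose that one of its components $E$ dominates the $a'$-space. Near a general point of $E$ there are then analytic coordinates that include $a'$ and a function $\tau$ with $E=\{\tau=0\}$. Some $x_k'$ has a pole along $E$, while $z^{(1,2)}$ is holomorphic. Evaluating the form on the coordinate vector fields $\partial_{a'_k},\partial_\tau$ gives
\[
\partial_\tau x'_k=-\omega_{2,1}(\partial_{a_k'},\partial_\tau).
\]
The left side has a pole and the right side does not, a contradiction.

So for generic $a'$ the closure of $V_1$ has no point with $x'$ infinite. Then $\pi_{1,2}$ is a proper morphism on the affine variety $V_1$, hence finite. Each $x'_k$ thus satisfies a monic equation over $\C[z^{(1,2)}]$ on $V_1$. Taking its real part and then a power gives a monic equation over $A$ modulo $J_1$.

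\emph{Step 2: univariate certificates.} By Proposition~\ref{prop:finite} there is a nonconstant real univariate polynomial $P$ such that $P(x_k)$ vanishes on $W_i$ whenever $k\in\cI_i$. Let $k\in\cI_1$ and $q:=P(x_k)$. The ideal $J:=J_2\cap A$ of $A$ has zero set $M_{2\to1}$. So a power of $q$ lies in $J_1+J\,\R[z^{(1)}]$. By Step 1 and the Cayley--Hamilton theorem \cite[Proposition~2.4]{AM}, for every large $N$ there is a relation
\[
q^N+\sum_{l<N}b_lq^l\in J_1,\qquad b_l\in J .
\]
Fix such an $N$, even, at least $4n+2\Delta$, and valid for all $k$ in both blocks. Applying (F1) to suitable scalar multiples of $b_l,q,1$, we find for each $\eta>0$ a constant $C$ such that $\eta(1+q^N)+Cb_l^N+b_lq^l$ is SOS. Sum over $l$, and use the relation together with $b_l^N\in J_2$. This gives $N\eta-(1-N\eta)q^N\in\cQ_d$, with $d$ independent of $\eta$. The case $k\in\cI_2$ is symmetric. Hence there is a $d$ with
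\begin{equation}\label{eq:small}
\eta-P(x_k)^N\in\cQ_d\qquad\text{for all }\eta>0,\ k\in[n].
\end{equation}

\emph{Step 3: conclusion.} Let $2d':=N\deg P$ and
\[
\cQ':=\sum_i\IQ_{x^{(i)}}(h^{(i)},g^{(i)})_{2d'}-\R_{\ge0}\sum_kP(x_k)^N .
\]
Evaluation at a KKT minimizer is nonnegative on $\cQ'$. If $\Lambda\ge0$ on $\cQ'$ and $\Lambda(1)=1$, then each $P(x_k)^{N/2}$ is null, and hence so is $P(x_k)$. Lemma~\ref{lem:atom} gives $\Lambda(f)\ge f_{\min}$. By Lemma~\ref{lem:dual}, $f-f_{\min}+\eps(1+\sum_kx_k^{2d'})\in\cQ'$ for all $\eps>0$. Also, $C(1+P(x_k)^N)-x_k^{2d'}$ is SOS for large $C$. So for every $\eps>0$ there is $C_\eps>0$ with
\[
f-f_{\min}+\eps+C_\eps\sum_kP(x_k)^N\in\cQ_{d'} .
\]
Adding $C_\eps$ times \eqref{eq:small} for each $k$, with $\eta=\eps/(nC_\eps)$, gives $f-f_{\min}+2\eps\in\cQ_{\max(d,d')}$.
\end{proof}

\subsection{Any number of blocks}
Give each variable $z_k$ a positive integer weight $w_k$, and write $t\cdot z:=(t^{w_k}z_k)_k$. In this subsection, a \emph{form} is a real weighted homogeneous polynomial. The \emph{leading form} of a polynomial is its part of highest weighted degree. For a nonempty algebraic set $X$ defined over $\R$, let $X^\infty$ be the common zero set of the leading forms of all real polynomials vanishing on $X$. It contains $0$. We say that there are \emph{no solutions at infinity} if, for some choice of weights,
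\begin{equation}\label{eq:noinf}
z^{(i)}\in V_i^\infty\text{ for all }i\in[s]\quad\Longrightarrow\quad z=0 .
\end{equation}
Hua and Qu \cite{HQ} use a condition of this kind for dense relaxations.

\begin{theorem}\label{thm:inf}
If $f_{\min}$ is attained at a KKT point and \eqref{eq:noinf} holds, then $\vartheta_d=f_{\min}$ for all large $d$.
\end{theorem}
\begin{proof}
Let $W'_{i\to j},M'_{i\to j},W'_i$ be the sets obtained from \eqref{eq:msg} with $V_i^\infty$ in place of $V_i$.

\emph{Step 1: each $W_i$ is finite and each $W'_i$ equals $\{0\}$.} Let $(U_i)$ be either of the families $(V_i)$ and $(V_i^\infty)$. In both cases, a limit of points $t_m\cdot u_m$ with $u_m\in U_i$ and $t_m\to0$ lies in $V_i^\infty$. For $i\sim j$, let $Z_{i\to j}$ be the set of joint solutions of the conditions $z^{(l)}\in U_l$, where $l$ runs over the side of the edge that contains $i$.

Suppose that an unbounded sequence in $Z_{i\to j}$ has bounded separator coordinates. Rescale it so that $\max_k|z_k|^{1/w_k}=1$ and take a limit point. This point is nonzero and has zero separator coordinates. Extending it by zeros contradicts \eqref{eq:noinf}. So $\pi_{i,j}$ is proper on $Z_{i\to j}$, and its image is closed.

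By induction, this image is $M_{i\to j}$, respectively $M'_{i\to j}$. Hence $W_i$, respectively $W_i'$, is the projection of $\{z:z^{(l)}\in U_l\text{ for all }l\}$. For $(V_i^\infty)$ this set is $\{0\}$. For $(V_i)$ it is bounded by the same rescaling argument, hence finite.

Proposition~\ref{prop:crit} and Lemma~\ref{lem:dual} now give
\begin{equation}\label{eq:pert}
f-f_{\min}+\eps\Theta_{d_*}\in\cQ_{d_*}\qquad\text{for all }\eps>0 .
\end{equation}

\emph{Step 2: a certificate that $\Theta_{d_*}$ is bounded.} Write $p\preceq q$ if $q-p\in\R+\bigcup_d\cQ_d$. Let $\Psi_N:=\sum_kz_k^{2N/w_k}$. For an integer $e\ge1$ and a polynomial $p$ in one block, consider the relation
\[
p^{2N/e}\preceq C\,\Psi_N .
\]
Write $p\in O_e$ if, for all sufficiently divisible $N$, it holds for some $C>0$. Write $p\in o_e$ if, for all sufficiently divisible $N$, it holds for every $C>0$. These notions do not depend on the block in which $p$ is viewed. Within one block we have the following rules.
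\begin{itemize}
\item[(a)] $O_e$ and $o_e$ are vector spaces, since $4^m(u^{2m}+v^{2m})-(u+v)^{2m}$ is SOS.
\item[(b)] $O_eO_{e'}\subseteq O_{e+e'}$ and $o_eO_{e'}\subseteq o_{e+e'}$. Indeed, by Young's inequality and (F1), for each $\eta>0$ the binary form $Cu^{2(e+e')m}+\eta v^{2(e+e')m}-u^{2em}v^{2e'm}$ is SOS for some $C$. For factors $p,q$, substitute $u=p^{e'}$ and $v=q^e$, with $N=ee'(e+e')m$.
\item[(c)] If $p^m\in o_{me}$, then $p\in o_e$.
\item[(d)] We have $z_k\in O_{w_k}$. Constants lie in every $o_e$. So do the polynomials vanishing on $V_i$, because their high powers lie in the ideal of $\phi^{(i)}$.
\end{itemize}
Consequently, a polynomial of weighted degree at most $e$ lies in $O_e$, and one of weighted degree less than $e$ lies in $o_e$. Call a form of weighted degree $e\ge1$ \emph{negligible} if it lies in $o_e$. By (a) and (d), the leading forms defining $V_i^\infty$ are negligible. By (a)--(c) and the Nullstellensatz, a nonconstant form is negligible if it vanishes at the common zeros of some negligible forms of its block.

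Each $M'_{l\to i}$ contains $0$ and is invariant under scaling and conjugation. So it is defined by nonconstant forms, and these vanish on $W'_{l\to i}$. Induction along \eqref{eq:msg} now shows that all nonconstant forms vanishing on $W'_{i\to j}$, or on $W_i'$, are negligible. Since $W_i'=\{0\}$, every variable is negligible.

Summing over the variables gives $\Psi_N\preceq\frac12\Psi_N$, that is, $\Psi_N\preceq0$, for all sufficiently divisible $N$. For $N\ge d_*\max_kw_k$, the polynomials $1+z_k^{2N/w_k}-z_k^{2d_*}$ are SOS. Hence $R-\Theta_{d_*}\in\cQ_d$ for some $R$ and some $d\ge d_*$. With \eqref{eq:pert}, this gives $f-f_{\min}+\eps R\in\cQ_d$ for all $\eps>0$.
\end{proof}

\begin{remark}\label{rem:plain}
The proofs of Proposition~\ref{prop:crit} and Theorem~\ref{thm:inf} do not use the KKT structure of the equations. They apply equally to $(z,\phi^{(i)},\psi^{(i)})=(x,h^{(i)},g^{(i)})$. Thus, under the RIP, the ordinary sparse SOS hierarchy of a feasible problem converges finitely whenever the leading forms of all its equations have no common nonzero complex root. Unlike in \cite{NQTZ}, the individual block varieties may be infinite.
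\end{remark}

The next result covers, for example, unconstrained problems, boxes, orthants, and products of balls and simplices. Only leading coefficients are perturbed, so the minimizers may be degenerate.

\begin{corollary}\label{cor:disjoint}
Suppose that $\cK\ne\emptyset$ and that no variable occurs in the constraints of two different blocks. Let $D\ge\max\{2,\deg f_1,\ldots,\deg f_s\}$. For generic $a\in\R^n$ and \emph{all} $r_i\in\R[x^{(i)}]_{D-1}$, the problem with objective $f+\sum_ka_kx_k^D+\sum_ir_i$ satisfies $\vartheta_d=f_{\min}$ for all large $d$, provided that its minimum is attained.
\end{corollary}
\begin{proof}
Here Assumption~\ref{ass} makes all active gradients independent, so minimizers are KKT points. We verify \eqref{eq:noinf}, giving weight $1$ to $x$ and weight $D-1$ to $\nu$ and $\xi$.

Let $S_i:=\{(t,t\cdot u):t\ne0,\ u\in\cN_i\}$, where $t$ has weight $1$. The ideal of $S_i$ is generated by forms $q(t,u)$. For each of them, $q(0,\cdot)$ is zero or is the leading form of the polynomial $q(1,\cdot)$, which vanishes on $\cN_i$. Hence $\{0\}\times\cN_i^\infty\subseteq\overline{S_i}$. Let $\omega:=\sum_kd\xi_k\wedge dx_k$. The map $(t,u)\mapsto(t,t\cdot u)$ pulls $dt\wedge\omega$ back to $t^Ddt\wedge\omega$, so $dt\wedge\omega$ vanishes on $S_i$ by Lemma~\ref{lem:iso}. By Lemma~\ref{lem:forms}(iii), $\omega$ vanishes on $\cN_i^\infty$.

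Let $\bar f_i$ be the part of degree $D$ of the new $i$th summand of the objective. It depends on $a$ but not on $r_i$. Substituting $F^{(i)}$ into the polynomials that vanish on $\cN_i$ shows that each point of $V_i^\infty$ satisfies
\begin{equation}\label{eq:top}
(x^{(i)},\nabla_i\bar f_i+\nu^{(i)})\in\cN_i^\infty .
\end{equation}
Let $S$ be the set of complex $(a,z)$ satisfying \eqref{eq:top} for all $i$. When the pullbacks of $\omega$ are added over $i$, the terms in $\nu$ cancel. Thus $\sum_kda_k\wedge d(x_k^D)$ vanishes on $S$. By Lemma~\ref{lem:forms}(i) and (iv), for generic $a$ only finitely many $x$ occur. The conditions \eqref{eq:top} are invariant under scaling, so $x=0$.

If $x_k$ does not occur in $c^{(i)}$, then $\xi_k=0$ on $\cN_i^\infty$. So $\nu^{(i)}_k=0$ at all but at most one node of the subtree $\{i:k\in\cI_i\}$. Removing its leaves one at a time gives $\nu_{i,j,k}=0$ on all its edges. Hence $z=0$.
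\end{proof}

\section{Examples}\label{sc:ex}
In each example the clique tree is a path. To construct a feasible point of \eqref{eq:mom}, it suffices to give one normalized functional for each block, nonnegative on the cone of that block, such that adjacent functionals agree on $\R[z^{(i,j)}]_{2d}$.

\begin{example}[Theorem~\ref{thm:QT} cannot be upgraded to finite convergence]\label{ex:cusp}
Let $\cI_1=\{1,2\}$, $\cI_2=\{2,3\}$, $v(t):=\frac3{10}t^{10}+\frac3{11}t^{11}$, and
\[
\begin{aligned}
f_1&=v(x_1),& g^{(1)}&=1-x_1^2,& h^{(1)}&=x_2-x_1^3,\\
f_2&=-v(x_3),& g^{(2)}&=1-x_3^2,& h^{(2)}&=x_2-x_3^3 .
\end{aligned}
\]
Assumption~\ref{ass} holds, both blocks are archimedean, and $f=0$ on $\cK$. For $t\in[-1,1]$, the point $x=(t,t^3,t)$, $\nu_{1,2}=t^7+t^8$ is feasible for the reformulation. Substituting it turns the elements of both block cones into polynomials in $t$ of degree at most $16d$ that are nonnegative on $[-1,1]$.

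Let $E(q):=\frac12\int_{-1}^1q\,dt$, and let $\ell(q)$ be the coefficient of $t^{10}$ in $q$ minus that of $t^{11}$. Use $E-\eps\ell$ on block $1$ and $E$ on block $2$. By equivalence of norms, $E-\eps\ell$ is nonnegative on the polynomials above for small $\eps=\eps(d)>0$. The two functionals agree on the separator, because $\ell$ annihilates every $t^{3i}(t^7+t^8)^j$. Hence
\[
\vartheta_d\le\mom_d\le-\eps\big(\tfrac3{10}-\tfrac3{11}\big)<0=f_{\min}\qquad\text{for every }d .
\]
The curve $(t^3,t^7+t^8)$ used here is a classical example of a plane branch that is not quasihomogeneous \cite{Zar}.
\end{example}

\begin{example}[Without genericity, the archimedean condition is needed]\label{ex:point}
Take the blocks $(p,y,b,u)$, $(y,b,u,y')$, $(y',p')$, the objective $f=f_1=b$, and
\[
h^{(1)}=(py-1,\ b^2-b,\ u),\qquad h^{(2)}=(yy'-b,\ u-b(y-1)),\qquad h^{(3)}=p'y'-1 .
\]
Assumption~\ref{ass} holds. The only complex solution has $u=0$ and all other coordinates equal to $1$. The Jacobian is invertible there, so this is a KKT point, and $f_{\min}=1$. With $\nu=0$, every zero of $h^{(i)}$ is a zero of $\phi^{(i)}$.

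Set $\nu=0$ and $b=u=0$. In block $2$, let $(y,y')$ be uniformly distributed on $([0,1]\times\{0\})\cup(\{0\}\times[0,1])$. The Gauss quadrature rule with $d+1$ nodes for the law of $y$ has positive weights and nodes in $(0,1)$, and it is exact up to degree $2d$. In block $1$, distribute $y$ by this rule and put $p=1/y$. Treat block $3$ likewise. Then $\vartheta_d\le\mom_d\le0<f_{\min}$ for every $d$. The same functionals are feasible for the ordinary sparse moment relaxation. So a finite complex variety does not guarantee even asymptotic convergence of that hierarchy.
\end{example}

\begin{example}[Exponential order is necessary]\label{ex:exp}
We use a subset-sum chain, in the spirit of \cite[Example~1.1]{CP}. Let $s=2r+1$, $N=2^{r+1}-1$ and
$(\beta_1,\ldots,\beta_s)=(1,2,\ldots,2^r,-2,\ldots,-2^r)$.
Block $i$ has the variables $(y_{i-1},b_i,y_i)$, except that $y_0:=0$ and $y_s:=1$ are constants. Let
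\[
f=b_1,\qquad h^{(i)}=(b_i^2-b_i,\ y_i-y_{i-1}-\beta_ib_i).
\]
Since $(2b_i-1)^2-4(b_i^2-b_i)=1$, equation \eqref{eq:L} holds with $L^{(i)}$ of degree one. So $\hat n\le5$, and we may take $\Delta=3$. The problem is feasible. Parity forces $b_1=1$, and all coordinates of feasible points lie in $[0,N]$. Thus $(P_a)$ has $f_{\min}\ge1-N\|a\|_1$.

The constraint gradients span $\R^n$ at feasible points, so these are KKT points. Fix $\nu$ at its value in a lift of one of them. Then $F^{(i)}$ is constant, and the span of the gradients of $h^{(i)}$ is the same at all zeros of $h^{(i)}$. Hence $\phi^{(i)}$ vanishes at all these zeros.

On the first $r+1$ blocks, let $y_{r+1}$ take each even value $j\in[0,N]$ with probability $2^{1-N}\binom Nj$. On the last $r$ blocks, do the same with the odd values. In both cases $j$ determines the other variables by binary expansion, and in the first case $b_1=0$. The two laws of $y_{r+1}$ have the same moments of degree less than $N$, because $\sum_j(-1)^j\binom Njq(j)=0$ when $\deg q<N$. So $\mom_d\le N\|a\|_1$ for $d<2^r$.

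Thus, on the open set $\|a\|_1<1/(2N)$, exactness requires $d\ge2^{(s-1)/2}$. For fixed $\hat n$ and $\Delta$, the bound \eqref{eq:order} is $2^{O(s)}$.
\end{example}

\begin{example}[An infinite duality gap on an open set]\label{ex:gap}
Take the five blocks $(p,u)$, $(u,y)$, $(y,b,y')$, $(y',u')$, $(u',p')$. Let
\[
\begin{aligned}
f_1&=0,& h^{(1)}&=(p,\ u-1),\\
f_2&=\tfrac29uy^5,& h^{(2)}&=u^2y-1,\\
f_3&=-\tfrac29\big(b\,y'^{18}+(1-b)y^{18}\big),& h^{(3)}&=\big(b^2-b,\ b(y-y'^4)+(1-b)(y'-y^4)\big),
\end{aligned}
\]
and let blocks $4$ and $5$ be the primed copies of blocks $2$ and $1$. A singular zero of the last entry of $h^{(3)}$ would satisfy $y=y'^4$, $y'=y^4$ and $16y^3y'^3=1$, which is impossible. The rest of Assumption~\ref{ass} is immediate. There are two feasible points, and the constraint gradients span $\R^7$ at both. So Theorem~\ref{thm:main} gives $\mom_d=f_{\min}$ for generic $a$ and $d\ge d_*$.

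Let $\alpha,\alpha'$ be the entries of $a$ belonging to $y,y'$. We claim that $\vartheta_d=-\infty$ for all $d$ whenever $\alpha<0$. Assign the linear terms in $y,b,y'$ to block $3$, and the others to blocks $1$ and $5$. Write $\zeta=\nu_{1,2}$, $\nu=\nu_{2,3}$ and $\nu'=\nu_{4,3}$. For fixed $\zeta\in\R$ and $t>0$, put
\[
u=t^{-1},\quad y=t^2,\quad b=1,\quad y'=t^{1/2},\quad \nu=t^7-\tfrac\zeta2t^{-3},\quad \nu'=-\alpha'-4\alpha t^{3/2}+2\zeta t^{-3/2}.
\]
For $i=2,3$ this parametrizes an arc of the curve $h^{(i)}=0$, and $F^{(i)}$ is orthogonal to its tangent. So $\phi^{(2)}$ and $\phi^{(3)}$ vanish along it.

Suppose that $f-\gamma=\sum_i\sigma_i$, with $\sigma_i$ in the cone of block $i$. The sum of the $\sigma_i-f_i$ over one side of an edge involves only separator variables. Thus $\sigma_1-f_1\in\R[u,\zeta]$, and
\[
\begin{aligned}
R&:=\sigma_1+\sigma_2-f_1-f_2+\tfrac29y\nu\in\R[y,\nu],\\
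R'&:=\sigma_5+\sigma_4-f_5-f_4+\tfrac29y'\nu'\in\R[y',\nu'].
\end{aligned}
\]
Let $t\to\infty$. Then $(u,\zeta)$ stays bounded, and the inequalities $\sigma_2\ge0$ and $\sigma_3\ge0$ give
\begin{equation}\label{eq:sandwich}
-O(1)\le R\le\tfrac\alpha9t^2-R'+O(t^{1/2}).
\end{equation}

Expand $R$ in the basis $y^i\nu^j(\nu^2-y^7)^k$ with $j\in\{0,1\}$. Let $\kappa$ be the largest value of $2i+7j+4k$ that occurs, with $\kappa=0$ if $R=0$. Define $\kappa'$ likewise for $R'$. Along the curve, this basis element equals $((-\zeta)^k+o(1))\,t^{2i+7j+4k}$, and distinct elements with the same exponent have distinct $k$. So if $R\ne0$, then $|R|$ has exact order $t^\kappa$ for a suitable $\zeta$. On the other hand, $y'=t^{1/2}$, $\nu'=O(t^{3/2})$ and $\nu'^2-y'^7=O(t^{7/2})$, so $R'=O(t^{7\kappa'/8})$.

By \eqref{eq:sandwich}, $\kappa\le\max\{2,7\kappa'/8\}$. The mirror-image curve, on which $b=0$, gives $\kappa'\le\max\{2,7\kappa/8\}$. Hence $\kappa'\le2$ and $R'=O(t^{7/4})$. Now \eqref{eq:sandwich} contradicts $\alpha<0$.
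\end{example}

\section{Conclusions and discussions}\label{sc:dis}
For a generic linear term, the CS-LME moment relaxation is exact at the order \eqref{eq:order} whenever the minimum is attained at a KKT point, and the archimedean condition is not needed. Without genericity, the first two questions of \cite{QT} have negative answers (Examples~\ref{ex:cusp} and~\ref{ex:point}). The question on finite varieties has a negative answer in general (Example~\ref{ex:point}) and a positive one when there are no solutions at infinity (Remark~\ref{rem:plain}).

For the SOS relaxation with no added constraints, the analogue of Theorem~\ref{thm:main} holds for two blocks, though without an explicit order, and it fails for five. We do not know what happens for three or four blocks. Example~\ref{ex:gap} also relies on a cancellation between nonlinear terms of adjacent blocks. It remains open whether a duality gap can occur when all coefficients are generic and the constraints of different blocks share unbounded variables.

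\end{document}
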